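# Rotating Instead of Aligning: What Gradient Reversal Learns in Contrastive-Adversarial Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive loss is unchanged when the latent space is rotated, whereas the output of a domain discriminator is not. An encoder trained against both can therefore escape the discriminator without aligning the domains. We determine when gradient reversal does this and what it then learns. Let $\lambda$ be the adversarial weight and $\eta$ the discriminator's relative learning rate. For a wide linear head with the spectral contrastive loss and a mean-matching discriminator, the learned kernel converges from almost every initialization to the minimax solution with weight $\min\{\lambda,\eta\}$, for all $\lambda\neq\eta$. If $\lambda>\eta$, any remaining domain gap rotates at angular speed $\sqrt{\eta(\lambda-\eta)}$, and the discriminator reports exactly the fraction $\eta/\lambda$ of the true discrepancy. For general networks with logistic losses, we prove a learning-rate condition that is necessary for stability. Under gradient noise, we show that a slow discriminator has a vanishing long-run effect on the encoder. Finally, in a narrow latent space, the adversary can erase a label that both the minimax solution and plain contrastive learning retain.

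## 1 Introduction

Unsupervised domain adaptation seeks a representation on which a source-trained predictor also works in an unlabeled target domain. Joint Contrastive-Adversarial Representation Learning (JCAR; Jiao et al., 2026) builds one without labels, by adding a domain discriminator to a contrastive objective, and then freezes it. Its guarantee concerns an exact solution of this minimax problem. Its implementation uses gradient reversal (Ganin and Lempitsky, 2015).

Removing the labels changes the game. In supervised adversarial adaptation, rotating the features disturbs the label classifier. In JCAR, only the discriminator notices. We therefore ask whether gradient reversal aligns the domains or merely turns them away from the discriminator, and which representation is frozen in the latter case.

The paper makes three contributions.

- **An exact law.** For linear heads, the effective adversarial weight is $\min\{\lambda,\eta\}$ (Theorem 1). Raising $\lambda$ beyond $\eta$ makes the discriminator look more confused while leaving the learned kernel unchanged. Convergence is global for the spectral loss. For the logistic loss of JCAR, we identify the only possible limit and prove local attraction.
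- **General networks.** An equilibrium is unstable if the discriminator's input layer is too large relative to the encoder's output layer (Theorem 2). With gradient noise, the encoder's long-run law is within $\mathcal O(\eta)$ in relative entropy of the law obtained with no adversary (Theorem 3).
- **Downstream harm.** In a bottleneck, gradient reversal can keep the domain and discard the label, however large $\lambda$ is (Theorem 4).

### 1.1 Organization

Sections 2 and 3 set up the objectives and dynamics. Section 4 states the results on representation learning, Section 5 treats prediction, and Section 6 concludes. The appendices contain related work and all proofs.

## 2 Preliminaries

### 2.1 Notations

The domain label $Z\in\{-1,1\}$ is uniform, and $X$ follows the source or target law according to $Z$. We write $X^+$ for an augmented view of $X$ and $X^-$ for an independent copy. Encoders take values in $\mathbb R^d$, $d\ge2$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Long-run averages are denoted by
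$$\operatorname{Avg}g:=\limsup_{t\to\infty}\frac1t\int_0^tg(s)\,ds.$$

**Definition 2.1 (Contrastive risks).** The logistic risk of JCAR and the spectral risk of HaoChen et al. (2021), rescaled, are
$$L_{\rm log}(f)=\mathbb E\log\big(1+e^{f(X)^\top(f(X^-)-f(X^+))}\big),$$
$$L_{\rm sp}(f)=\tfrac14\mathbb E\big(f(X)^\top f(X^-)\big)^2-\tfrac12\mathbb E f(X)^\top f(X^+).$$
Both satisfy $L(Rf)=L(f)$ for $R\in SO(d)$. Below, $L$ always has this property.

**Definition 2.2 (Domain advantage).** The advantage of a discriminator $h$ over chance is
$$U(f,h)=\log2-\mathbb E\log\big(1+e^{-Zh(f(X))}\big).$$

## 3 Problem Formulation

### 3.1 Representation learning

Let $\theta$ and $\phi$ parametrize $f$ and $h$, and let $U_\gamma=U-\frac\gamma2\|\phi\|^2$ with weight decay $\gamma>0$. The first stage aims to solve $\min_\theta\max_\phi\{L+\lambda U_\gamma\}$. In continuous time, gradient reversal is
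$$\dot\theta=-\nabla L-\lambda\nabla_\theta U,\qquad \dot\phi=\eta\nabla_\phi U_\gamma,\qquad \lambda,\eta>0. \tag{1}$$

Our exact results concern a linear head $f=W\chi$ on a fixed bounded backbone $\chi(x)\in\mathbb R^q$. Put $\mu=\mathbb E[Z\chi(X)]$, assume $\|\mu\|=1$, and define
$$K=W^\top W,\qquad \Sigma=WW^\top,\qquad m=W\mu.$$
Thus $m$ is half the gap between the two domains' feature means. For $h(y)=2v^\top y$,
$$U=v^\top m-\tfrac12v^\top\Sigma v+\mathcal O(\|v\|^4).$$
The *mean-matching* discriminator keeps the first term, and the *least-squares* discriminator keeps the first two.

For mean matching we may take $\gamma=1$, after replacing $(v,\lambda,\eta)$ by $(\gamma v,\lambda/\gamma,\gamma\eta)$. Then (1) becomes
$$\dot W=-\nabla L(W)-\lambda v\mu^\top,\qquad \dot v=\eta(m-v). \tag{2}$$
The minimax problem is to minimize $F_\lambda$, where $F_c(W):=L(W)+\frac c2\|m\|^2$.

### 3.2 Downstream tasks

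The second stage stops the dynamics and fits a predictor on the frozen source features. The kernel $K$ determines these features up to an orthogonal map. It is therefore the relevant object even when $W$ keeps moving.

## 4 Convergence Analysis

### 4.1 The effective adversarial weight

**Assumption 4.1 (Convexity and domain symmetry).** We have $L(W)=\Phi(K)$, where $\Phi$ is real analytic on symmetric matrices, has positive definite Hessian, and is coercive on $\{K\succeq0\}$. Moreover, $\Phi(JKJ)=\Phi(K)$ for $J=I-2\mu\mu^\top$.

*Remark.* The assumption covers the following two cases.

- **Spectral case.** Let $\mathbb E\chi\chi^\top=I$, and let $T$ be the symmetric part of $\mathbb E\chi(X)\chi(X^+)^\top$. Then $L_{\rm sp}=\frac14\|K-T\|^2+\text{const}$, and the assumption says that $\mu$ is an eigenvector of $T$. This is automatic, with eigenvalue 1, if $Z=\mu^\top\chi(X)$ and augmentation preserves both the domain and the law of $X$. The domains need not resemble each other.
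- **Logistic case.** Let $\chi(X)=(C,Z)$ have nonsingular covariance, with $\chi(X^+)=(C^+,Z)$ and $Z$ independent of $(C,C^+)$. Take $L_{\rm log}$ plus any positive weight decay. Flipping both domain labels gives the symmetry. A null direction $H$ of the Hessian satisfies $\chi(X)^\top H(\chi(X^-)-\chi(X^+))=0$ almost surely. Taking the variance over $X^-$ gives $H=0$.

Let $K_c$ be the unique minimizer of $\Phi(K)+\frac c2\mu^\top K\mu$ over $K\succeq0$. For $d\ge q$, it is the kernel of the minimax solution with weight $c$.

**Theorem 1.** *Let Assumption 4.1 hold and $d>q$. Start (2) at any point where $[W,v]$ has rank $q+1$.*

1. *If $\lambda<\eta$, then $(W,v)$ converges and $K(t)\to K_\lambda$.*
2. *If $\lambda>\eta$, the only possible limit of $K(t)$ is $K_\eta$. In the spectral case, $K(t)\to K_\eta$ for every such initialization. For general $\Phi$ with $K_\eta\succ0$, this holds on a nonempty open set of initializations.*
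3. *Suppose $\lambda>\eta$, $K(t)\to K_\eta$ and $x_*:=\mu^\top K_\eta\mu>0$. Put $\omega=\sqrt{\eta(\lambda-\eta)}$ and $u=(\lambda v-\eta m)/\omega$. Then*
$$\dot m=-\omega u+o(1),\quad \dot u=\omega m+o(1),\quad \|m\|^2,\|u\|^2\to x_*,\quad m^\top u\to0,$$
*and*
$$\frac{U_1(W(t),v(t))}{\max_{v'}U_1(W(t),v')}\longrightarrow\frac\eta\lambda .$$

*Remark.* In the spectral case with $T\mu=\mu$ and $\lambda\ne\eta$,
$$\|m(t)\|^2\longrightarrow\big(1-\min\{\lambda,\eta\}\big)_+ .$$
For example, take $\eta=0.1$ and $\lambda=10$. The minimax solution matches the domain means exactly. Gradient reversal instead keeps 90% of the squared gap that contrastive learning alone would produce, and its discriminator reports 1% of the remaining discrepancy. A finite warm-up of $\lambda$ preserves the rank condition, so it does not change the outcome.

### 4.2 General networks

We return to the exact logistic advantage $U$. First let the parameters be Euclidean and let $L,U$ be smooth. Suppose the encoder ends with a linear layer $W$ and the discriminator begins with a linear layer $V$. All other layers are arbitrary and are also trained.

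**Theorem 2.** *Consider a stationary point of (1) with $\nabla^2_\phi U_\gamma\prec0$. If*
$$\lambda\|V\Omega\|^2>\eta\|\Omega W\|^2$$
*for some skew-symmetric $\Omega$, then the Jacobian has a positive real eigenvalue. This holds in particular if $\lambda\|V\|^2>\eta\|W\|^2$. The initializations converging to such points form a Lebesgue null set.*

*Remark.* The constant in the first condition is sharp. At the minimax solution in Theorem 1, $v=m$ is orthogonal to $W\mu^\perp$. If $m\neq0$, rotating it into an unused latent direction turns the condition into $\lambda>\eta$.

To describe the long-run behavior, we add noise of temperature $\varepsilon>0$ to the encoder:
$$d\theta=-(\nabla L+\lambda\nabla_\theta U)\,dt+\sqrt{2\varepsilon}\,dB_t,\qquad \dot\phi=\eta\nabla_\phi U_\gamma . \tag{3}$$
Without the adversary, the stationary law is $\pi\propto e^{-L/\varepsilon}$.

**Assumption 4.2 (Norm-constrained networks).**

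- (a) The parameter $\theta$ lies in a compact connected Riemannian manifold $\Theta$ without boundary. The group $SO(d)$ acts isometrically on $\Theta$, with $f_{R\theta}=Rf_\theta$. The functions $L,U$ are smooth.
- (b) The discriminator is $h_\phi=a^\top\psi_c$, where $\phi=(a,c)$. Some compact set $\mathcal B$ is forward invariant for its equation along every encoder path. The initial law has a smooth density supported in $\Theta\times\mathcal B$.
- (c) Either all features have unit norm, or every $h_\phi$ is odd.

For example, take a smooth encoder whose layers have fixed Frobenius norms and a bias-free tanh discriminator of any depth. Weight decay bounds the discriminator's layers successively, starting from the output. Condition (c) prevents discrimination by feature norms alone, which rotation cannot hide.

**Theorem 3.** *Let Assumption 4.2 hold.*

1. *There is a constant $C$, independent of $\eta$, such that*
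$$\operatorname{Avg}\mathrm{KL}\big(\mathrm{Law}(\theta_t)\,\|\,\pi\big)\le C\eta,\qquad 0\le\operatorname{Avg}\mathbb EU(\theta_t,\phi_t)\le C\eta .$$
2. *Suppose the features have unit norm and $h_\phi=\sum_i\phi_i\psi_i$ for finitely many nonconstant spherical harmonics $\psi_i$. Then*
$$\operatorname{Avg}\mathbb E\|\phi_t\|^2\le C'\eta\,(\lambda^{-1}+\varepsilon^{-1}),$$
*where $C'$ is independent of $\eta,\lambda,\varepsilon$ and $L$.*

*Remark.* Freeze the encoder at a uniformly random time in a long run. By Pinsker's inequality, its expected target classification error after the second stage is within $\mathcal O(\sqrt\eta)$ of that under $\pi$. This holds for every fixed $\lambda$, although the discriminator stays near chance. The constant $C$ involves a mixing constant that may be exponential in $1/\varepsilon$. Part 2 needs no mixing estimate.

**Discussion.** These results concern the training algorithm and do not contradict the bound of Jiao et al. (2026). That bound assumes exact optimization and cube-valued features, and they do not claim that their implementation imposes the cube constraint. Our results show that a confused discriminator is not evidence that the minimax problem has been solved.

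## 5 Downstream Consequences

We now make the latent space narrow. Consider the spectral case with $3\le d<q$ and
$$T=\operatorname{diag}(\tau_1,\dots,\tau_{q-1},1),\qquad 1>\tau_1>\dots>\tau_{q-1}>0,\qquad\mu=e_q.$$
Write $w_j$ for the columns of $W$. Use the least-squares discriminator with $0<\gamma<1$ and equal learning rates, $\eta=1$.

**Theorem 4.** *Suppose $\tau_{d-2}>(1-\gamma)/2>\tau_{d-1}$.*

1. *Every minimizer of $L_{\rm sp}$ has $K=\operatorname{diag}(\tau_1,\dots,\tau_{d-1},0,\dots,0,1)$.*
2. *If $\lambda>2\|T\|+\gamma$, every minimax solution has $K=\operatorname{diag}(\tau_1,\dots,\tau_d,0,\dots,0)$.*
3. *For every $\lambda\ge1$ and almost every initialization, gradient reversal satisfies*
$$w_j(t)\to0\quad(d-1\le j\le q-1),\qquad\liminf_{t\to\infty}\frac1t\int_0^t\|m\|^2\,ds\ge1-\gamma .$$

Thus the minimax solution keeps $d$ content features and removes the domain. Contrastive learning keeps $d-1$ and the domain. Gradient reversal keeps at most $d-2$, and still keeps the domain.

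For a concrete instance, let $\chi(X)=X$ be uniform on $\{-1,1\}^q$, with domain $X_q$ and label $X_{d-1}$. Augmentation flips each coordinate $j<q$ with probability $(1-\tau_j)/2$. In cases 1 and 2, the label equals $w_{d-1}^\top f(X)/\tau_{d-1}$ in both domains.

In case 3, the features are uniformly $o(1)$-close to features independent of the label. The best logistic risk over any fixed Hölder ball of predictors therefore tends to the chance value $\log2$, in both domains.

## 6 Conclusion

Gradient reversal can answer a domain discriminator by rotating the representation. For linear heads, this caps the adversarial weight at the discriminator's learning rate. For general noisy networks, it removes the effect of a slow adversary.

All results concern population dynamics in continuous time, and no experiments are reported. Global convergence in Theorem 1 for the logistic contrastive loss with $\lambda>\eta$ remains open, as does Theorem 4 for unequal learning rates.

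# Appendix

## A Related Work

**Observed failures.** Elazar and Goldberg (2018) and Moyer et al. (2018) found that a probe trained afterwards can recover an attribute that the training adversary misses. Theorem 1 gives a mechanism and an exact size for such a gap, with identical probe and adversary classes. We do not claim that it caused their observations.

**Minimax optimization.** Sadeghi et al. (2019) compute global optima of linear and kernel adversarial objectives. Lin et al. (2020) prove stationarity for a sufficiently fast maximizer, and Qi et al. (2024) give a convergent algorithm for adversarial fair contrastive learning. Acuna et al. (2022) analyze gradient reversal near strict local Nash equilibria, which the rotation symmetry excludes here.

Fiez and Ratliff (2021) and Li et al. (2022) determine learning-rate ratios for local convergence. The quadratic lower-bound example of Li et al. is the closest precedent for Theorem 2: it has the form that our game takes along a rotation. Hsieh et al. (2021) and Mourrat (2026) exhibit games with cycles. Theorems 1, 3 and 4 go further by identifying what is learned when the dynamics do not settle.

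**Borrowed ideas.** Rotating states caused by a continuous symmetry and non-reciprocal coupling are known in bifurcation theory and physics (Dangelmayr and Knobloch, 1987; Fruchart et al., 2021). The proofs also draw on the following sources.

- The energy in B.1 is of the standard type used by Yang et al. (2020), and B.5 uses a Popov multiplier.
- Appendix D combines the quasistatic Gibbs viewpoint of Ma and Ying (2022) with time-averaged Fisher information, as in Balasubramanian et al. (2022).
- Appendix E uses the classical linear evolution of subspaces under Oja-type flows (Yan et al., 1994).

## B Proof of Theorem 1

Choose coordinates with $\mu=e_q$, and write $W=[W_\perp,m]$ and $S=2\nabla\Phi(K)$, so that $\nabla L=WS$. A matrix $K\succeq0$ equals $K_c$ exactly when
$$S+c\mu\mu^\top\succeq0,\qquad\operatorname{tr}\big(K(S+c\mu\mu^\top)\big)=0. \tag{4}$$

Solutions are global. Indeed, $\dot L\le\lambda^2\|v\|^2/4$ and $\frac d{dt}\|v\|^2\le\eta\|m\|^2/2$, while convexity and coercivity give $L\ge c_0\|W\|^2-C_0$ with $c_0>0$.

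The matrix $Y=[W,v]$ satisfies
$$\dot Y=YA(K),\qquad A(K)=\begin{pmatrix}-S&\eta\mu\\-\lambda\mu^\top&-\eta\end{pmatrix}, \tag{5}$$
so it keeps rank $q+1$.

**Lemma 5.** *If $K(t)\to K_\infty$, then $A(K_\infty)$ has no eigenvalue with positive real part, and $S(K_\infty)+\lambda\mu\mu^\top\succeq0$.*

*Proof.* Since $m$ is bounded, so are $v$ and $Y$. The rows of $Y$ span all solutions of $\dot y=yA(K(t))$, so all these solutions are bounded.

Suppose there is an eigenvalue with positive real part. Choose $\delta>0$ so that $B=A(K_\infty)-\delta I$ still has one and has no eigenvalue on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $P$, with a positive eigenvalue, such that $BP+PB^\top\succ0$. For large $t$, therefore,
$$\tfrac d{dt}\,yPy^\top\ge2\delta\,yPy^\top.$$
A solution with $yPy^\top>0$ at a large time is unbounded, a contradiction.

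Next, at $K_\infty$ and for $s\geq 0$,
$$\det(sI-A)=(s+\eta)\det\Big(sI+S+\frac{\lambda\eta}{s+\eta}\mu\mu^\top\Big).$$
The symmetric matrix on the right is positive definite for large $s$ and nonsingular for all $s>0$. Hence it is positive semidefinite at $s=0$. ∎

### B.1 The case $\lambda<\eta$

Put $e=m-v$. Then $\dot W=-\nabla F_\lambda+\lambda e\mu^\top$ and $\dot e=-(\nabla F_\lambda)\mu-(\eta-\lambda)e$. Consequently,
$$\frac d{dt}\Big(F_\lambda+\frac\lambda2\|e\|^2\Big)=-\|\nabla F_\lambda\|^2-\lambda(\eta-\lambda)\|e\|^2.$$
This energy is coercive and analytic in $(W,e)$. By Lemma 6(a), the solution converges, with $W(S+\lambda\mu\mu^\top)=0$ at the limit. Lemma 5 supplies the other condition in (4).

From now on, $\lambda>\eta$. Write $F=F_\eta$ and
$$K=\begin{pmatrix}K_\perp&b\\b^\top&x\end{pmatrix},\qquad M:=S+\eta\mu\mu^\top=\begin{pmatrix}M_\perp&n\\n^\top&g\end{pmatrix}.$$
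Thus $\nabla F=WM$. With $G=WM\mu$, the dynamics are
$$\dot W_\perp=-W_\perp M_\perp-mn^\top,\qquad\dot m=-G-\omega u,\qquad\dot u=\omega m+\frac\eta\omega G. \tag{6}$$

### B.2 Identification of the limit

Symmetry gives $S(JKJ)=JS(K)J$. Strict monotonicity of $S$, applied to $K$ and $JKJ$, then gives $b^\top n>0$ unless $b=0$. If $b=0$, symmetry gives $n=0$.

Suppose $K(t)$ converges. The derivative
$$\tfrac d{dt}\operatorname{tr}K_\perp=-2\operatorname{tr}(K_\perp M_\perp)-2b^\top n$$
also converges, necessarily to zero. At the limit, $M_\perp\succeq0$ by Lemma 5. Hence $b=n=0$ and $\operatorname{tr}(K_\perp M_\perp)=0$ there.

The limiting matrix in (5) now has the diagonal block
$$B=\begin{pmatrix}\eta-g&\eta\\-\lambda&-\eta\end{pmatrix},\qquad\operatorname{tr}B=-g,\qquad\det B=\eta(g+\lambda-\eta).$$
Lemma 5 gives $g\ge0$. If $g>0$, both eigenvalues of $B$ have negative real part, and $\frac d{dt}[m,v]=[m,v]B+o(1)$ forces $m\to0$. Thus $gx=0$, and (4) holds with $c=\eta$.

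### B.3 Global convergence in the spectral case

Define
$$E=F+\frac\lambda2\|m-v\|^2+\frac{\lambda-\eta}2\Big(\frac\lambda\eta\|v\|^2+\|W_\perp\|^2\Big).$$
We have
$$\dot F=-\|\nabla F\|^2+G^\top(\eta m-\lambda v),\qquad\tfrac d{dt}(m-v)=-G-(\lambda-\eta)v.$$
In $\dot E$, the terms in $v^\top(m-v)$ cancel and the terms in $G$ sum to $-(\lambda-\eta)G^\top m$. Adding the contribution of $W_\perp$ gives
$$\dot E=-\|\nabla F\|^2-(\lambda-\eta)\operatorname{tr}(KM). \tag{7}$$
The last term has no fixed sign. We correct it with Gram determinants.

Choose the remaining coordinates so that $T_\eta:=T-\eta\mu\mu^\top=\operatorname{diag}(t_1,\dots,t_q)$. Then $M=K-T_\eta$ and $K_\eta=\operatorname{diag}(k_j)$, where $k_j=(t_j)_+$.

For $j<q$, let $\Delta_j$ be the Gram determinant of the first $j$ columns of $W$, with $\Delta_0=1$. Let $\Delta_q=\det(Y^\top Y)$, so that the last step adds both $m$ and $v$. All these determinants are positive.

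Let $O$ be the Gram–Schmidt orthonormalization of $W$, and put $N=O^\top\Sigma O$. Then $\|N\|=\|K\|$ and $\operatorname{tr}N=\operatorname{tr}K$. We claim that
$$\frac d{dt}\log\Delta_j=2\sum_{i\le j}(t_i-N_{ii}),\qquad1\le j\le q. \tag{8}$$
For $j<q$, the columns obey $\dot w_i=t_iw_i-\Sigma w_i$. The derivative is therefore $2\sum_{i\le j}t_i-2\operatorname{tr}(\Pi_j\Sigma)$, where $\Pi_j$ projects onto their span. For $j=q$, (5) gives the derivative $2\operatorname{tr}A=2\operatorname{tr}(T_\eta-K)$. This proves (8).

Set $Q=\frac12\sum_jk_j\log(\Delta_j/\Delta_{j-1})$. Since $k_jt_j=k_j^2$, we get $\dot Q=\|K_\eta\|^2-\operatorname{tr}(K_\eta N)$. Using $T_\eta\preceq K_\eta$ and $K\succeq0$,
$$\begin{aligned}\operatorname{tr}(KM)+\dot Q&\ge\|K\|^2-\operatorname{tr}(KK_\eta)+\|K_\eta\|^2-\operatorname{tr}(K_\eta N)\\&=\tfrac12\|K-K_\eta\|^2+\tfrac12\|N-K_\eta\|^2.\end{aligned}$$
Together with (7), this yields
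$$\frac d{dt}\big(E-(\lambda-\eta)Q\big)\le-\frac{\lambda-\eta}2\|K-K_\eta\|^2. \tag{9}$$

Each ratio $\Delta_j/\Delta_{j-1}$ is at most $(1+\|Y\|)^4$, and $k_j\ge0$. Since $E$ grows at least quadratically in $Y$, the function in (9) is bounded below and has bounded sublevel sets. Hence $Y$ and $\dot K$ are bounded, and $\int_0^\infty\|K-K_\eta\|^2dt<\infty$. It follows that $K\to K_\eta$.

### B.4 Rotation

If $K\to K_\eta$, then $\|WM\|^2=\operatorname{tr}(MKM)\to0$ by (4). Thus $G\to0$, and (6) gives the asserted equations for $m$ and $u$.

Let $(m_0,u_0)$ be a limit point of the bounded curve $(m,u)$. By (6), $m_0\cos\omega t-u_0\sin\omega t$ is a limit point of $m$ for every $t$, so it has squared norm $x_*$. Therefore $\|m_0\|^2=\|u_0\|^2=x_*$ and $m_0^\top u_0=0$.

Finally, $v=(\eta m+\omega u)/\lambda$ and $\eta^2+\omega^2=\eta\lambda$. Both $v^\top m$ and $\|v\|^2$ tend to $\eta x_*/\lambda$. Hence $U_1\to\eta x_*/(2\lambda)$, while $\max_{v'}U_1=\|m\|^2/2\to x_*/2$.

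### B.5 Local attraction for general losses

Suppose $K_\eta\succ0$. Then $M(K_\eta)=0$, and $K_\eta$ is block diagonal by symmetry. Call its upper block $K_*$. The Gram matrix of $[W,u]$ obeys an autonomous equation with equilibrium $\operatorname{diag}(K_*,x_*,x_*)$. It suffices to show that the linearization there has no eigenvalue $s$ with $\operatorname{Re}s\ge0$.

Put $c=W_\perp^\top u$, $y=m^\top u$ and $z=\|u\|^2$. In this subsection, all unstarred Gram entries and blocks of $M$ denote first-order perturbations. We have $M=\mathcal H K$, where $\mathcal H=2\nabla^2\Phi(K_\eta)$ is positive definite. By symmetry, $\mathcal H$ does not couple diagonal and off-diagonal blocks. The linearization of (6) therefore splits into two systems.

**Off-diagonal blocks.** Here
$$\dot b=-(x_*I+K_*)n-\omega c,\qquad\dot c=\omega b+\tfrac\eta\omega K_*n.$$
An eigenvector has $b\ne0$, and eliminating $c$ gives
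$$(s^2+\omega^2)\,n^*b+s\,n^*(x_*I+K_*)n+\eta\,n^*K_*n=0.$$
This quadratic in $s$ has positive coefficients, so $\operatorname{Re}s<0$.

**Diagonal blocks.** Here
$$\dot K_\perp=-K_*M_\perp-M_\perp K_*,\qquad\dot x=-2x_*g-2\omega y,$$
$$\dot y=\omega(x-z)+\tfrac\eta\omega x_*g,\qquad\dot z=2\omega y.$$
Take an eigenvector with $\operatorname{Re}s\ge0$. It is enough to prove $K=0$, because the equations then give $y=z=0$.

If $s=0$, we get $M_\perp=0$, $y=0$ and $g=0$, so $K=0$. Otherwise, eliminating $y$ and $z$ gives
$$s(s^2+4\omega^2)x=-2x_*(s^2+\eta s+2\omega^2)g.$$
Let $\beta=2(\lambda-\eta)$. If $s=\pm2i\omega$, then $g=0$. For other $s$, the identity $\beta\eta=2\omega^2$ yields
$$(s+\beta)x=-2x_*\Big(1+\frac{\lambda-\eta}s+\frac{\lambda s}{s^2+4\omega^2}\Big)g,$$
and the bracket has positive real part. In both cases, $\operatorname{Re}[(s+\beta)\bar gx]\le0$. Similarly,
$$(s+\beta)K_\perp=-(1+\beta/s)(K_*M_\perp+M_\perp K_*)$$
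gives $\operatorname{Re}[(s+\beta)\operatorname{tr}(M_\perp^*K_\perp)]\le0$. Adding the two inequalities,
$$(\operatorname{Re}s+\beta)\langle\mathcal HK,K\rangle\le0,$$
so $K=0$. ∎

## C Proof of Theorem 2

At the stationary point, put $A=\nabla^2_\theta(L+\lambda U)$, $B=\nabla^2_{\theta\phi}U$ and $C=-\nabla^2_\phi U_\gamma\succ0$. The Jacobian is
$$\begin{pmatrix}-A&-\lambda B\\\eta B^\top&-\eta C\end{pmatrix}.$$
A number $s>0$ is an eigenvalue exactly when the symmetric matrix
$$N(s)=sI+A+\lambda B(C+sI/\eta)^{-1}B^\top$$
is singular.

The isometries $(W,V)\mapsto(RW,VR^\top)$ preserve $L$ and $U_\gamma$, so they preserve stationarity. Differentiating along $R=e^{r\Omega}$ gives tangent vectors $\xi$ and $\zeta$, whose only nonzero blocks are $\Omega W$ and $-V\Omega$, with
$$A\xi+\lambda B\zeta=0,\qquad B^\top\xi=C\zeta.$$
Therefore
$$\xi^\top N(s)\xi=s\Big(\|\xi\|^2-\frac\lambda\eta\,\zeta^\top C(C+sI/\eta)^{-1}\zeta\Big).$$
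The hypothesis makes this negative for small $s>0$. Since $N(s)\succ0$ for large $s$, it is singular in between.

Let $\Omega$ range over $e_ie_j^\top-e_je_i^\top$, $i<j$. The sums of $\|\Omega W\|^2$ and $\|V\Omega\|^2$ are $(d-1)\|W\|^2$ and $(d-1)\|V\|^2$, which proves the second assertion. The last follows from Lemma 6(b). ∎

## D Proof of Theorem 3

**Entropy dissipation.** Let $\pi_\phi=\pi e^{-\lambda U/\varepsilon}/N_\phi$ be the Gibbs density for fixed $\phi$, where $N_\phi$ normalizes. Let $\rho_t$ be the joint density. It is supported in $\Theta\times\mathcal B$, and it is smooth because (3) generates a smooth stochastic flow. With $b=\nabla_\phi U_\gamma$,
$$\partial_t\rho=\varepsilon\operatorname{div}_\theta\Big(\rho\nabla_\theta\log\frac\rho{\pi_\phi}\Big)-\eta\operatorname{div}_\phi(\rho b).$$
Put $H=\int\rho\log(\rho/\pi_\phi)$ and $I=\int\rho\|\nabla_\theta\log(\rho/\pi_\phi)\|^2$. Integration by parts gives
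$$\dot H=-\varepsilon I-\eta\,\mathbb E\big[\operatorname{div}_\phi b+b^\top\nabla_\phi\log\pi_\phi\big].$$
To justify this near zeros of $\rho$, replace $\rho\log\rho$ by $(\rho+\delta)\log(\rho+\delta)-\delta\log\delta$, integrate in time, and let $\delta\downarrow0$.

Jensen's inequality gives $H\ge-\log\operatorname{vol}(\mathcal B)$. Also,
$$\nabla_\phi\log\pi_\phi=-\tfrac\lambda\varepsilon\big(\nabla_\phi U-\mathbb E_{\pi_\phi}\nabla_\phi U\big).$$
Hence, with $C_1$ independent of $\eta,\lambda,\varepsilon$ and $L$,
$$\varepsilon\operatorname{Avg}I\le C_1\eta(1+\lambda/\varepsilon). \tag{10}$$

**Part 1.** The function $\ell(r)=\log2-\log(1+e^{-r})$ is concave, and $\ell(r)\le r/2$. Since $\pi$ is rotation invariant,
$$\mathbb E_\pi U\le\frac12\,\mathbb E_\pi\mathbb E\Big[Z\int_{SO(d)}h_\phi(Rf_\theta(X))\,dR\Big]=0.$$
The last equality holds because the inner integral is constant by Assumption 4.2(c). Jensen's inequality now gives $N_\phi\ge1$. For every law $\nu$ on $\Theta$, therefore,
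$$\mathrm{KL}(\nu\|\pi)+\frac\lambda\varepsilon\mathbb E_\nu U\le\mathrm{KL}(\nu\|\pi_\phi).$$
Apply this to the conditional law of $\theta_t$ given $\phi_t$. Convexity of relative entropy and Lemma 6(c) yield
$$\mathrm{KL}(\mathrm{Law}(\theta_t)\|\pi)+\frac\lambda\varepsilon\mathbb EU\le C_2I(t), \tag{11}$$
where $C_2$ is independent of $\eta$.

Finally, $U$ is concave in $a$ and vanishes at $a=0$. Along every path,
$$U\ge a^\top\nabla_aU=\frac1{2\eta}\frac d{dt}\|a\|^2+\gamma\|a\|^2.$$
The time average of $\mathbb EU$ thus has nonnegative lower limit. Averaging (11) and using (10) proves both claims.

**Part 2.** Let $D_k$ be the vector fields on $\Theta$ generated by the coordinate-plane rotations. They are divergence free, and $D_kL=0$. On functions of $f_\theta(x)$, the operator $\sum_kD_k^2$ acts as the spherical Laplacian $\Delta_{\mathbb S}$.

Write $\Delta_{\mathbb S}\psi_i=-\Lambda_i\psi_i$, where $\Lambda_i\ge d-1$. Since $\ell''\le0$,
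$$\sum_kD_k^2U\le-\sum_i\Lambda_i\phi_i\partial_{\phi_i}U=-\frac1{2\eta}\frac d{dt}\sum_i\Lambda_i\phi_i^2-\gamma\sum_i\Lambda_i\phi_i^2.$$
On the other hand, integration by parts and completing the square give
$$\begin{aligned}\mathbb ED_k^2U&=\frac\lambda\varepsilon\mathbb E(D_kU)^2-\mathbb E\Big[D_kU\,D_k\log\frac\rho{\pi_\phi}\Big]\\&\ge-\frac\varepsilon{4\lambda}\mathbb E\Big(D_k\log\frac\rho{\pi_\phi}\Big)^2.\end{aligned}$$
The fields $D_k$ and the parameter $\phi$ are bounded. Summing over $k$ and averaging in time gives
$$\gamma(d-1)\operatorname{Avg}\mathbb E\|\phi\|^2\le C_3\frac\varepsilon\lambda\operatorname{Avg}I,$$
and (10) finishes the proof. ∎

## E Proof of Theorem 4

Part 1 is the Eckart–Young theorem.

For part 2, maximizing over $v$ leaves, up to a constant,
$$\tfrac14\|K-T\|^2+\tfrac\lambda2m^\top(\Sigma+\gamma I)^{-1}m.$$
Comparison with $W=0$ shows that a minimizer has $\|\Sigma\|=\|K\|\le2\|T\|$. Replacing its last column $m$ by zero increases the first term by at most $\|m\|^2/2$. It decreases the second by at least $\lambda\|m\|^2/(4\|T\|+2\gamma)$. Thus $m=0$, and Eckart–Young determines the other columns.

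For part 3, the dynamics are
$$\dot W=WT-\Sigma W-\lambda v\mu^\top,\qquad\dot v=m-\Sigma v-\gamma v.$$
Solutions are bounded, because
$$\frac12\frac d{dt}\big(\|W\|^2+\lambda\|v\|^2\big)=\operatorname{tr}(KT)-\|K\|^2-\lambda v^\top(\Sigma+\gamma I)v$$
is negative outside a bounded set.

Let $Y_1=[w_1,\dots,w_{d-2},m,v]$, a square matrix, and let $Y_2$ collect the remaining columns. Then $\dot Y_i=Y_iA_i-\Sigma Y_i$, where
$$A_1=\operatorname{diag}(\tau_1,\dots,\tau_{d-2})\oplus\begin{pmatrix}1&1\\-\lambda&-\gamma\end{pmatrix},\qquad A_2=\operatorname{diag}(\tau_{d-1},\dots,\tau_{q-1}).$$
Since $\lambda\ge1>(1+\gamma)^2/4$, both eigenvalues of the $2\times2$ block have real part $(1-\gamma)/2$.

For almost every initialization, $Y_1$ is invertible and remains so. The terms in $\Sigma$ cancel in the derivative of $Y_1^{-1}Y_2$, which gives
$$Y_1^{-1}Y_2=e^{-tA_1}Y_1(0)^{-1}Y_2(0)e^{tA_2}\longrightarrow0.$$
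Since $Y_1$ is bounded, $Y_2\to0$.

Next,
$$\frac d{dt}\log|\det Y_1|=\sum_{j\le d-2}\tau_j+1-\gamma-\|W\|^2.$$
The determinant is bounded, so the time average of $\|W\|^2$ has lower limit at least $\sum_{j\le d-2}\tau_j+1-\gamma$. For $j\le d-2$,
$$\tfrac d{dt}\|w_j\|^2\le2(\tau_j-\|w_j\|^2)\|w_j\|^2,$$
and hence $\limsup\|w_j\|^2\le\tau_j$. Subtracting these columns and $Y_2$ proves the bound on $m$. ∎

## F Auxiliary Results

**Lemma 6.** *The following standard facts are used above.*

- (a) **Łojasiewicz convergence** (Absil et al., 2005). *Let $E$ be real analytic. A bounded $C^1$ curve $z(t)$ satisfying $\frac d{dt}E(z)\le-c\|\nabla E(z)\|^2$ and $\|\dot z\|\le C\|\nabla E(z)\|$, with $c,C>0$, converges to a critical point of $E$.*
- (b) **Avoidance of unstable equilibria** (the center-stable manifold theorem in Shub, 1987, with a countable cover). *For a smooth vector field, the set of points whose trajectories converge to an equilibrium with an eigenvalue of positive real part is Lebesgue null.*
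- (c) **Logarithmic Sobolev inequality with bounded perturbation** (Bakry et al., 2014). *On a compact connected Riemannian manifold $\Theta$ without boundary, every probability measure $\pi'\propto e^{-\Psi}d\mathrm{vol}$ with smooth $\Psi$ satisfies*
$$\mathrm{KL}(\nu\|\pi')\le C_\Theta\, e^{\max\Psi-\min\Psi}\int\Big\|\nabla\log\frac{d\nu}{d\pi'}\Big\|^2d\nu$$
*for all probability measures $\nu$ with smooth density.*
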